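# Beyond one-step de-sparsifying: sharp sparsity thresholds for confidence intervals under general losses and estimating equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janková and van de Geer (2016) proved asymptotic normality of the de-sparsified Lasso for general losses and bounded covariates when the sparsity $s$ is below $n^{1/3}$, up to logarithms. We determine how large $s$ can be. Under their design assumption the one-step correction can fail beyond $n^{2/5}$, even in Poisson regression with known information matrix, because of a second-order bias. We remove this bias by a recursion on linear functionals. In possibly misspecified generalized linear models with Lipschitz score, the new estimator is asymptotically normal when $s\log p=o(\sqrt n)$, with no condition on higher moments of linear forms in the covariates. For every convex location loss with linear tails, we express the sharp threshold through a modulus of the loss. It is $\sqrt n/\log p$ exactly when the loss has a square integrable second derivative. For general estimating equations with a Lipschitz Jacobian, the threshold is $n^{3/8}$ up to logarithms.

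**Keywords:** Sparsity; Confidence interval; Second-order bias; Generalized linear model; Estimating equation; Minimax lower bound

## 1 Introduction

A confidence interval for one coefficient of a high-dimensional model requires more sparsity than consistent estimation does. How much more depends on the loss, on the design and on the way the parameter enters the model.

Let $Z_1,\dots,Z_n$ be independent with law $P$, and let the $s$-sparse vector $\beta_0\in\mathbb R^p$ solve $P\psi_{\beta_0}=0$. Given a pilot $\hat\beta$ with $\ell_1$-error of order $s\sqrt{\log p/n}$, the de-sparsified estimator of the coordinate $\beta_j^0$ is
$$\hat\beta_j-a^T\mathbb P_n\psi_{\hat\beta}.\tag{1.1}$$
Here $a$ approximates the $j$-th column $\Theta_j$ of the inverse Hessian (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). In the Gaussian linear model with unknown design covariance, the threshold for root-$n$ intervals is $s\log p\asymp\sqrt n$ (Cai and Guo, 2017).

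Janková and van de Geer (2016), henceforth JvdG, study (1.1) for generalized linear models with bounded covariates, $\|\Theta_j\|_0\le s$ and $\mathbb E(X^T\Theta_j)^4=O(1)$. Their Theorem 2.1 gives asymptotic normality for Lipschitz scores when
$$s^3(\log p)^2(\log n)^2=o(n).\tag{1.2}$$
Their Theorem 2.2 allows discontinuous scores if a good estimator of $\Theta_j$ is supplied. For the absolute loss they require $s^5(\log p)^3(\log n)^4=o(n)$. They also treat general estimating equations under high-level conditions.

The results we know that reach or approach $\sqrt n$ in nonlinear models assume more of the design. Van de Geer et al. (2014) take $X^T\Theta_j$ bounded. Cai, Guo and Ma (2023) allow a dense $\Theta_j$ in correctly specified binary models with sub-Gaussian design. Misspecification and weaker forms of sparsity are studied by Bühlmann and van de Geer (2015), Ning and Liu (2017), Bradic et al. (2019) and Liang and Tan (2025). Voltarelli and Oliveira (2026) weaken the tail conditions in the linear model, but keep a fourth-moment condition on linear forms. Among non-smooth losses, the quantile loss has received most attention (Belloni, Chernozhukov and Kato, 2015, 2019; Giessing and Wang, 2023; Yan, Wang and Zhang, 2023; Sun and Xia, 2025).

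### 1.1 Contributions

1. Under the design assumption of JvdG, the bias of (1.1) can be of order $s^{5/4}\log p/n$ even when $\Theta_j$ is known (Proposition 2.2). No sharper analysis of their estimator can therefore reach $\sqrt n$.
2. A recursive estimator replaces (1.2) by $s\log p=o(\sqrt n)$ and does not need the fourth moment (Theorem 2.1). The same theorem covers non-smooth losses.
3. For every convex location loss with linear tails, the condition of Theorem 2.1 is sharp (Theorem 2.3).
4. Without the index structure of a generalized linear model, the threshold is $n^{3/8}$ up to logarithms (Theorem 4.3).

The recursion, and the exponents and modulus in these results, are to our knowledge new. Several of the tools are not. Mirror descent and the median of independent repetitions come from Nemirovski and Yudin (1983), and sequential debiasing directions appear in Deshpande, Javanmard and Mehrabi (2023). Our refitting step resembles the Dantzig selector (Candès and Tao, 2007), and errors are measured by a modulus in the sense of Donoho (1994). Theorem 4.3 uses Maurey's sampling (Pisier, 1981), Lindeberg's replacement argument and random expanders. The lower bounds use mixtures over supports, as in Cai and Guo (2017). For other forms of higher-order bias correction, see Robins et al. (2008) and Koltchinskii and Zhilova (2021).

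### 1.2 Organization of the paper

Section 2 defines the estimator and states the results for generalized linear models. Section 3 constructs the debiasing direction. Section 4 treats general models, Section 5 gives examples and Section 6 concludes. Proofs are in Appendix A.

### 1.3 Notation

Throughout, $p\to\infty$ and $s\ge1$. Limits are taken along any sequence of laws satisfying the stated conditions, so the results are uniform. The constant $K\ge1$ is fixed. The constants $C$ and $c_0>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$.

We write $\|\cdot\|_\infty$ for the largest absolute entry and $A_l$ for the $l$-th column of $A$. For a positive definite matrix $\Gamma$ with diagonal at most one, which need not be known, put
$$\|u\|=(u^T\Gamma u)^{1/2},\qquad \|c\|_*=(c^T\Gamma^{-1}c)^{1/2},\qquad \|H\|_{\rm op}=\sup_{a\ne0}\|Ha\|_*/\|a\|.$$
Then $\|u\|\le\|u\|_1$ and $\|c\|_\infty\le\|c\|_*$. Define $\Sigma_\beta$ by $\Sigma_\beta a=\nabla_\beta(a^TP\psi_\beta)$, and let $\Sigma=\Sigma_{\beta_0}$, $\Theta=\Sigma^{-1}$ and $V=P\psi_{\beta_0}\psi_{\beta_0}^T$.

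## 2 High-dimensional generalized linear models

Here $Z=(X,Y)$ and $\psi_\beta=w(Y,X^T\beta)X$, where $w(y,\cdot)$ is a derivative or subgradient of a loss $\rho(y,\cdot)$. Put $\Gamma=\mathbb EXX^T$ and $G(x,u)=\mathbb E[w(Y,u)\mid X=x]$, and let $G'$ be the derivative in $u$. We do not assume $G(x,x^T\beta_0)=0$, so the model may be misspecified.

### 2.1 Methodology: recursive de-sparsifying

#### 2.1.1 The second-order term

Let $\Delta=\beta-\beta_0$. Linearizing $a^TP\psi_\beta$ leaves a remainder of size $\mathbb E|X^Ta|(X^T\Delta)^2$. The prediction error $\|\Delta\|^2$ does not control this weighted quantity. However, if $\|X\|_\infty\le1$, then
$$\mathbb E|X^Ta|(X^T\Delta)^2\le\|\Delta\|_1\max_{l\le p}|c_l^T\Delta|,\qquad c_l=\mathbb E\big[|X^Ta|X_lX\big],\qquad \|c_l\|_*\le\|a\|.$$
It is therefore enough to linearize at a point that fits the $p$ functionals $c_l^T\beta_0$ well. Each of these poses a problem of the original kind, and its error is multiplied by the small factor $\|\Delta\|_1$. We repeat the argument for each of them.

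#### 2.1.2 The estimator

Let $D(y,u)$ be a known substitute for $\partial_uw(y,u)$, with second-moment bound $\nu^2$ as in (A3) below. For a slowly growing $t=t_n\to\infty$, set
$$m=\lfloor n/t\rfloor,\qquad r=t^2s\sqrt{\log p/n}.$$
The procedure uses the random matrices
$$M_\beta=D(Y,X^T\beta)XX^T,\qquad W(a)=r|X^Ta|XX^T.\tag{2.1}$$
Let $L=p$ be the number of columns of $W(a)$. Let $q\ge16\log(10L)$ be an odd integer, the smallest one unless stated otherwise.

Compute $\hat\beta$ from $m$ observations and put $B=\{\beta:\|\beta-\hat\beta\|_1\le r\}$. We define estimators $T_k(c)$ of $c^T\beta_0$ by induction on $k$. For $1\le k<4q$, let $T_k(c)=c^T\hat\beta$.

For $k\ge4q$, let $k'=\lfloor k/(4q)\rfloor$, and write $\bar T(\cdot)$ for the median of $q$ copies of $T_{k'}(\cdot)$ computed on disjoint blocks. The *stage* $(c,k,\eta)$ has three steps. Each average and each set of $q$ blocks uses fresh observations.

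1. Compute the direction $a$ of Section 3 from $c$, the step size $\eta$ and $k$ copies of $M_{\hat\beta}$.
2. Let $\hat A$ be the average of $k$ copies of $W(a)$. Compute $z_l=\bar T(\hat A_l)$ for $l\le L$, using the same blocks for all $l$. Choose $\tilde\beta\in\arg\min_{\beta\in B}\|\hat A^T\beta-z\|_\infty$.
3. Let $c'$ be the average of $k$ copies of $(M_{\hat\beta}-M_{\tilde\beta})a$. Put $z'=\bar T(c')$ and $\kappa=(c-c')^T\tilde\beta+z'$.

To obtain $T_k(c)$, run the stage $(c,k,r^2)$ and subtract from $\kappa$ the average of $k$ fresh copies of $a^T\psi_{\tilde\beta}$. By induction, this uses at most $4k+2q\cdot8k'\le8k$ observations.

For the final estimator, run the stage $(e_j,m,\eta_0)$ with $\eta_0=1/(t\nu^2q)$. With the pilot, this uses at most $8m$ observations. Let $\mathbb P'$ be the empirical law of $n-8m$ unused observations, and define
$$\hat b_j=\kappa-a^T\mathbb P'\psi_{\tilde\beta},\qquad \hat\sigma_j^2=\mathbb P'(a^T\psi_{\tilde\beta})^2.\tag{2.2}$$

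### 2.2 Main theoretical results

#### 2.2.1 Model assumptions

Conditions (A2) and (A3) are required for almost every $x$ and all $u,u'$ within $1/K$ of $x^T\beta_0$.

**(A1)** (Design) $\|X\|_\infty\le1$, $\Gamma$ is nonsingular and $P\psi_{\beta_0}=0$. Moreover $\Sigma\succeq\Gamma/K$, $V\succeq\Gamma/K$ and $\Theta_{jj}\le K$.

**(A2)** (Score) $G'(x,\cdot)$ exists and is $K$-Lipschitz, and
$$\mathbb E[|w(Y,u)|^3\mid x]\le K,\qquad \mathbb E[|w(Y,u)-w(Y,u')|\mid x]\le K|u-u'|.$$

**(A3)** (Observable curvature) For some $h=h_n\ge0$ and $\nu=\nu_n\ge1$,
$$|\mathbb E[D(Y,u)\mid x]-G'(x,u)|\le h,\qquad \mathbb E[D(Y,u)^2\mid x]\le\nu^2.$$

**(A4)** (Pilot) $\Pr(\|\hat\beta-\beta_0\|_1\le r)\to1$.

The last bound in (A2) holds for Lipschitz scores, and for convex losses with bounded $G'$. Condition (A4) holds for any pilot with the usual $\ell_1$-rate on $m$ observations.

#### 2.2.2 Main results for general loss functions

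**Theorem 2.1.** *Assume (A1)–(A4), where*
$$\gamma_n=\nu\,\frac{s\log p}{\sqrt n}+h\sqrt{s\log p}\to0$$
*and $t^3\gamma_n\to0$.*

*(i) We have $\sqrt n(\hat b_j-\beta_j^0)/\hat\sigma_j\rightsquigarrow\mathcal N(0,1)$ and $\hat\sigma_j=O_P(1)$.*

*(ii) If also $\|\Theta_j\|_1=O(s)$, then*
$$\hat b_j-\beta_j^0=-\Theta_j^T\mathbb P_n\psi_{\beta_0}+o_P(n^{-1/2}),\qquad \hat\sigma_j^2=\Theta_j^TV\Theta_j+o_P(1).$$
*In this case the condition $V\succeq\Gamma/K$ can be replaced by $\Theta_j^TV\Theta_j\ge1/K$.*

Condition (A3) can be met by a difference quotient $D(y,u)=\{w(y,u+b)-w(y,u)\}/b$, after enlarging $K$. This gives $h\lesssim b$.

- For a Lipschitz score, $\nu=O(1)$. With $b=1/n$ the condition is $s\log p=o(\sqrt n)$.
- For a bounded score, $\nu^2\lesssim1/b$. With $b=n^{-1/5}$ the condition is $s\log p=o(n^{2/5})$.

Both conditions are weaker than (1.2), and part (ii) recovers the pivot and variance of JvdG. We do not use their fourth moment, their entropy condition, sparsity of $\hat\beta$, a second derivative of the loss, or a given estimator of $\Theta_j$. We do state a conditional third moment for the score, and we compute the pilot on a subsample. The condition $\Sigma\succeq\Gamma/K$ follows from the lower bound on the weights that they use to estimate $\Theta_j$.

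The next result shows that the estimator had to be changed.

**Proposition 2.2.** *Let $\lambda=\lambda_0\sqrt{\log p/n}$, with $\lambda_0$ a sufficiently large constant. Suppose $s\to\infty$, $2s\le p$ and $s\lambda\to0$. There is a correctly specified Poisson regression with the following properties.*

*(i) Conditions (A1)–(A3) hold with $h=0$ and $\nu=O(1)$. The eigenvalues of $\Sigma$ are of order one, $\beta_0$ and all columns of $\Theta$ are $s$-sparse, and $\mathbb E(X^T\Theta_1)^4=O(1)$.*

*(ii) With probability tending to one, the full-sample Lasso with penalty $\lambda$ is $\hat\beta=0$. Its errors then satisfy $\|\hat\beta-\beta_0\|_1\le s\lambda$ and $\|\hat\beta-\beta_0\|^2\le s\lambda^2$.*

*(iii) On that event, whenever $\|\Sigma a-e_1\|_\infty=o(s^{1/4}\lambda)$,*
$$|\hat\beta_1-a^TP\psi_{\hat\beta}-\beta_1^0|\asymp s^{5/4}\log p/n.$$
*In particular, (1.1) with $a=\Theta_1$ is not root-$n$ consistent if $s^{5/4}\log p/\sqrt n\to\infty$.*

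#### 2.2.3 The sharp threshold for each location loss

Let $w(y,u)=\varphi(u-y)$. The function $\varphi$ is nondecreasing, equal to a negative constant on $(-\infty,-1]$ and to a positive constant on $[1,\infty)$. No smoothness is assumed. Define
$$\Omega(\delta)=\sup\Big\{\int g\,d\varphi:\ g\text{ is 1-Lipschitz},\ \|g\|_{L_2(\mathbb R)}\le\delta\Big\},\qquad \delta_n=\sqrt{\frac{s\log p}{n}}.$$
Let $\mathcal P_n$ consist of the laws such that:

- $\|X\|_\infty\le1$, and $Y$ has a $K$-Lipschitz conditional density;
- $P\psi_{\beta_0}=0$ for an $s$-sparse $\beta_0$;
- $\Gamma\succeq I/K$, $\Sigma\succeq\Gamma/K$ and $V\succeq\Gamma/K$.

**Theorem 2.3.** *(i) If $\sqrt n\,\delta_n\Omega(\delta_n)\to0$, then for a suitable $D$ and a Lasso pilot, the conclusions of Theorem 2.1 hold uniformly over $\mathcal P_n$.*

*(ii) Suppose $\delta_n\to0$, $2\le s\le p^{1/2-\zeta}$ for a fixed $\zeta>0$, and $K$ is large enough, depending on $\varphi$. Then*
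$$\liminf_{n\to\infty}\ \inf_{\hat b}\ \sup_{P\in\mathcal P_n}\Pr\big(|\hat b-\beta_1^0|\ge c_0\,\delta_n\Omega(\delta_n)\big)\ge\tfrac12.$$
*Hence no estimator is uniformly root-$n$ consistent if $\sqrt n\,\delta_n\Omega(\delta_n)\to\infty$.*

#### 2.2.4 The pilot estimator

The following lemma is a version of a standard argument (Bühlmann and van de Geer, 2011). We include it to show that (A4) hides no moment condition.

**Lemma 2.4.** *Assume (A1) and (A2), a convex loss, $\|\beta_0\|_0\le s$, $\Sigma\succeq I/K$ and $r\to0$. Then the $\ell_1$-penalized M-estimator on $m$ observations with penalty $t\sqrt{\log p/m}$ satisfies (A4).*

## 3 Mirror descent for the debiasing direction

The recursion creates vectors $c$ for which $\Theta c$ has no sparsity, and these vectors are observed with noise. We use mirror descent in place of nodewise regression.

Let $\Phi(z)=\|z\|_q^2/2$, and let $M_1,\dots,M_k$ be independent copies of a random matrix $M$ with mean $H$. Starting from $S_0=0$, put
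$$a_i=\eta\nabla\Phi(S_{i-1}),\qquad S_i=S_{i-1}+c-M_ia_i,\qquad a=\frac1k\sum_{i=1}^ka_i.$$

**Lemma 3.1.** *Suppose $u^THu\ge\|u\|^2/(2K)$ and $\mathbb E\|Mu\|_\infty^2\le\nu^2\|u\|^2$ for all $u$, and $32K\eta\nu^2q\le1$. For every decomposition $c=c_1+c_2$,*
$$\mathbb E\Big[\|a\|^2+k\eta\|c-Ha\|_\infty^2+\frac{\|a\|_1^2}{k\eta}\Big]\le C\big(\|c_1\|_*^2+k\eta\|c_2\|_\infty^2\big).\tag{3.1}$$
*Moreover,*
$$\mathbb E[a^T(Ha-c)]\le C\eta\nu^2q\|c\|_*^2.\tag{3.2}$$
*The constant $C$ depends only on $K$.*

## 4 General high-dimensional models

Now $\psi_\beta$ is any estimating function, not necessarily a gradient. The following conditions are required for all $a\in\mathbb R^p$ and all $\beta,\beta'$ in $\mathcal U=\{\beta:\|\beta-\beta_0\|_1\le1/K\}$.

**(B1)** (Jacobian) $P\psi_{\beta_0}=0$, $\|e_j\|_*\le K$, $\|\Sigma\|_{\rm op}\le K$ and $a^T\Sigma a\ge\|a\|^2/K$. Moreover,
$$\|\Sigma_\beta-\Sigma_{\beta'}\|_{\rm op}\le K\|\beta-\beta'\|_1.$$

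**(B2)** (Moments) $V\succeq\Gamma/K$, $P(a^T\psi_\beta)^2\le K\|a\|^2$ and $P|a^T\psi_\beta|^3\le K\|a\|_1\|a\|^2$. Moreover,
$$P\{a^T(\psi_\beta-\psi_{\beta_0})\}^2\le K\|\beta-\beta_0\|_1^{1/2}\|a\|^2.$$

In place of (2.1), take known random matrices $M_\beta$ of size $p\times p$ and $W(a)$ of size $p\times L$, with $L\ge p$. They may depend on $\hat\beta$. Denote their means by $H_\beta$ and $A(a)$. Whenever $\beta_0\in B$, we require the following for all $a$ and all $\beta\in B$.

**(C1)** $\mathbb E\|M_\beta a\|_\infty^2\le\nu^2\|a\|^2$ and $\|H_\beta-\Sigma\|_{\rm op}\le h+2Kr$.

**(C2)** $\mathbb E\|W(a)\|_\infty^2\le4K\|a\|^2$ and $\max_l\|A_l(a)\|_*\le Kr\|a\|$. With $Q=\|A(a)^T(\beta-\beta_0)\|_\infty$ and some $\varepsilon=\varepsilon_n\ge0$,
$$|a^TP\psi_\beta-(\beta-\beta_0)^TH_\beta a|\le KQ+h(2\|a\|Q)^{1/2}+\varepsilon\|a\|.$$

**Theorem 4.1.** *Assume (B1), (B2), (C1), (C2) and (A4). Suppose $t^3\bar\gamma_n\to0$, where*
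$$\bar\gamma_n=\nu s\sqrt{q\log p/n}+h\sqrt{sq}+\sqrt n\,\varepsilon.$$
*Then conclusions (i) and (ii) of Theorem 2.1 hold.*

The main ingredient is a finite-sample bound for every linear functional. Define
$$\omega_k(c)=\inf_{c=c_1+c_2}\Big\{\frac{\|c_1\|_*}{\sqrt k}+r\|c_2\|_\infty\Big\},\qquad \tau=(r\nu+h)\sqrt q+h\sqrt r\,(mq)^{1/4}+\sqrt m\,\varepsilon.$$

**Proposition 4.2.** *Assume (B1), (B2), (C1) and (C2), and fix $\hat\beta$ with $\beta_0\in B$. There are $\tau_0>0$ and $C_*\ge1$, depending only on $K$, such that if $\tau\le\tau_0$, then for all $k\le m$ and all $c$,*
$$\Pr\big(|T_k(c)-c^T\beta_0|>C_*\omega_k(c)\big)\le1/4.\tag{4.1}$$

Condition (C2) can be verified from smoothness alone, at the price of a large $L$. For this we assume that the Jacobian can be observed.

**(B3)** There are known random matrices $\dot\psi_\beta$ with mean $\Sigma_\beta$ and $\mathbb E\sup_{\beta\in\mathcal U}\|\dot\psi_\beta a\|_\infty^2\le K\|a\|^2$.

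**Theorem 4.3.** *(i) Assume (B1)–(B3) and (A4), where*
$$s^{4/3}\log p=o(\sqrt n)$$
*and $t^7s^{4/3}\log p=o(\sqrt n)$. For suitable $M_\beta$ and $W$, conclusions (i) and (ii) of Theorem 2.1 hold.*

*(ii) Suppose $s\to\infty$, $s\le\sqrt n$ and $p\ge n^2$. There are a known function $\psi$ and a family $\mathcal Q_n$ of laws satisfying (B1)–(B3) with $j=1$ and an absolute constant $K$, such that*
$$\Gamma=\Sigma=I,\qquad \|\beta_0\|_0\le s+1,\qquad \|\beta_0\|_1\le s\sqrt{\log p/n}$$
*throughout $\mathcal Q_n$, and*
$$\liminf_{n\to\infty}\ \inf_{\hat b}\ \sup_{P\in\mathcal Q_n}\Pr\Big(|\hat b-\beta_1^0|\ge\frac{c_0\,s^{4/3}}{n\log^3n}\Big)\ge\tfrac12.$$

### 4.1 Discussion of the conditions

In Theorem 4.3(ii) the pilot $\hat\beta=0$ satisfies (A4), so both parts concern the same class of problems. Root-$n$ inference is possible for $s\ll n^{3/8}(\log p)^{-3/4}$ and can be impossible for $s\gg n^{3/8}(\log n)^{9/4}$.

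The Lipschitz condition in (B1) is the smoothness that a generalized linear model with bounded covariates has. It differs from the coordinatewise expansion in the general theorem of JvdG. Under (B1), the Taylor bound for the remainder of (1.1) is of order $\|\Delta\|_1\|\Delta\|$. At the usual Lasso rates this gives their exponent $1/3$. Thus smoothness alone allows the exponent $3/8$, and the index structure is what raises it to $1/2$.

## 5 Examples

### 5.1 Logistic, Poisson and Huber losses

The logistic and Huber scores are Lipschitz. The Poisson score is Lipschitz on the relevant range if $x^T\beta_0$ is bounded. Under (A1), (A2) and (A4), the condition in each case is $s\log p=o(\sqrt n)$. For the Huber loss, (A2) holds if the conditional density of $Y$ is Lipschitz. That density may be unknown and may depend on $x$.

### 5.2 Location losses that allow square-root sparsity

As $\delta\downarrow0$, the ratio $\Omega(\delta)/\delta$ increases to the supremum of $\int g\,d\varphi/\|g\|_{L_2}$ over nonzero Lipschitz $g\in L_2$. By the Riesz representation theorem, this is finite exactly when $\varphi$ is absolutely continuous with $\varphi'\in L_2$. Also,
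$$\sqrt n\,\delta_n\Omega(\delta_n)=\frac{s\log p}{\sqrt n}\cdot\frac{\Omega(\delta_n)}{\delta_n}.$$
By Theorem 2.3, the condition $s\log p=o(\sqrt n)$ therefore always suffices if and only if $\varphi$ has this property.

### 5.3 From the absolute loss to the Huber loss

Let $\varphi(u)=\operatorname{sign}(u)\min(|u|,1)^\alpha$ with $0\le\alpha\le1$. The orders of $\Omega$ are computed in Appendix A.5.

| Range | Order of $\Omega(\delta)$ | Threshold for $s\log p$ |
|---|---|---|
| $0\le\alpha<1/2$ | $\delta^{2(1+\alpha)/3}$ | $n^{(2+2\alpha)/(5+2\alpha)}$ |
| $\alpha=1/2$ | $\delta\sqrt{\log(1/\delta)}$ | $\sqrt{n/\log n}$ |
| $1/2<\alpha\le1$ | $\delta$ | $\sqrt n$ |

## 6 Conclusions

On a design that is only assumed bounded, the second-order term defeats the de-sparsified Lasso well below square-root sparsity. In generalized linear models this term can be removed, and the remaining cost is set by the roughness of the loss. In general smooth models, part of it cannot be removed by any estimator.

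These results describe what is statistically possible, and we make no claim about finite-sample performance. The procedure needs an upper bound on $s$. In Theorem 2.1 the recursion has depth at most $\log n/\log(4q)$. Each call solves one linear program and makes $(p+1)q$ further calls, so the running time is quasi-polynomial. If $\gamma_n\le n^{-\zeta}$, Theorem 4.1 allows $q\asymp n^\zeta\log p$, and the time is then polynomial. The estimator of Theorem 4.3 enumerates $p^{O(s^{2/3})}$ functionals per call.

Three questions remain open: polynomial time at the boundary of Theorem 2.1, the logarithmic factors in Theorem 4.3, and whether the lower bound there persists when $\psi_\beta$ must be a gradient.

## A Appendix

### A.1 Preliminary material

For $q\ge2$, the function $\Phi=\|\cdot\|_q^2/2$ satisfies $\Phi(z+y)\le\Phi(z)+y^T\nabla\Phi(z)+(q-1)\Phi(y)$ (Dümbgen et al., 2010). In dimension at most $e^{q/2}$ we have $\|y\|_\infty\le\|y\|_q\le\sqrt e\|y\|_\infty$. Hence
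$$\Phi(z+y)\le\Phi(z)+y^T\nabla\Phi(z)+2q\|y\|_\infty^2,\qquad \|\nabla\Phi(z)\|_1^2\le2e\Phi(z).\tag{A.1}$$
Iteration gives Nemirovski's inequality for martingale differences:
$$\mathbb E\Big\|\sum_i\xi_i\Big\|_\infty^2\le4q\sum_i\mathbb E\|\xi_i\|_\infty^2.\tag{A.2}$$
This also applies to $p\times L$ matrices, since $pL\le e^{q/2}$.

**Lemma A.1.** *Suppose $\beta_1^0=0$ under $P_0$ and $\beta_1^0=\theta$ under every $P_S$. Let $S,S'$ be independent draws from a prior, and suppose*
$$\mathbb E_{S,S'}\Big(\int\frac{dP_S\,dP_{S'}}{dP_0}\Big)^n\le1+o(1).$$
*Then every estimator errs by at least $|\theta|/2$ with probability at least $1/2-o(1)$ under one of these laws.*

*Proof.* The expectation is one plus the $\chi^2$-divergence of the mixture of the $P_S^n$ from $P_0^n$. Their total variation distance thus tends to zero. No estimate is within less than $|\theta|/2$ of both $0$ and $\theta$. ∎

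We also use the fact that a uniformly chosen $k$-subset of an $N$-set contains a given subset $T$ with probability at most $(k/N)^{|T|}$.

### A.2 Proof for Section 3 (Mirror descent)

*Proof of Lemma 3.1.* Put $\alpha=\|c_1\|_*$ and $N^2=\alpha^2+k\eta\|c_2\|_\infty^2$. Let $\mathbb E_{i-1}$ denote conditional expectation given $M_1,\dots,M_{i-1}$. By (A.1),
$$\mathbb E_{i-1}\Phi(S_{i-1}+c_1-M_ia_i)\le\Phi(S_{i-1})+\frac{a_i^T(c_1-Ha_i)}{\eta}+4q(\alpha^2+\nu^2\|a_i\|^2).\tag{A.3}$$
Use $a_i^Tc_1\le2K\alpha^2+\|a_i\|^2/(8K)$ and the bound on $\eta$. The right side is then at most
$$\Phi(S_{i-1})+\eta^{-1}\{3K\alpha^2-\|a_i\|^2/(4K)\}.$$
The triangle inequality gives $\Phi(z+c_2)\le(1+1/k)\Phi(z)+ek\|c_2\|_\infty^2$. Since $1\le(1+1/k)^i\le e$ for $i\le k$, iteration yields
$$\mathbb E\Phi(S_i)+\frac1{4K\eta}\sum_{l\le i}\mathbb E\|a_l\|^2\le\frac{CkN^2}{\eta},\qquad i\le k.\tag{A.4}$$
By convexity and (A.1), $\mathbb E\|a\|^2\le CN^2$ and $\mathbb E\|a\|_1^2\le Ck\eta N^2$. Next,
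$$c-Ha=\frac{S_k}{k}+\frac1k\sum_i(M_i-H)a_i.$$
By (A.2) and (A.4),
$$\mathbb E\|c-Ha\|_\infty^2\le CN^2\{1/(k\eta)+q\nu^2/k\}\le CN^2/(k\eta).$$
This proves (3.1).

For (3.2), sum (A.3) with $c_1=c$, and use $\Phi(S_k)\ge0$ and (A.4). This gives
$$k^{-1}\sum_i\mathbb E\,a_i^T(Ha_i-c)\le C\eta\nu^2q\|c\|_*^2.$$
The claim follows because $u\mapsto u^T(Hu-c)$ is convex. ∎

### A.3 Proofs for Section 4 (General high-dimensional models)

Until the end of the proof of Theorem 4.1, we condition on $\hat\beta$ with $\beta_0\in B$. Constants depend only on $K$. Since $h,r\le\tau$, for small $\tau$ we have $B\subset\mathcal U$, and $H=H_{\hat\beta}$ satisfies $\|H\|_{\rm op}\le2K$ and $u^THu\ge\|u\|^2/(2K)$.

**Lemma A.2.** *Let $4q\le k\le m$. Suppose (4.1) holds at level $k'$ for all $c$, with some $C_*\ge1$. For a stage $(c,k,\eta)$ put $R=\kappa-a^TP\psi_{\tilde\beta}-c^T\beta_0$. For $x\ge1$, with probability at least $1-C/x^2-1/(50L)$,*
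$$|R|\le2r\|c-Ha\|_\infty+CC_*x\tau\|a\|/\sqrt k.$$
*Here $C$ does not depend on $C_*$.*

*Proof.* Write $\lambda=\sqrt{q/k}$, so that $1/\sqrt{k'}\le\sqrt8\lambda$. Put $A=A(a)$, $\Delta=\tilde\beta-\beta_0$ and $\bar c=(H-H_{\tilde\beta})a$. Note that $\|\Delta\|_1\le2r$.

Apply (A.2) and Markov's inequality conditionally on the earlier observations. Outside an event of probability $C/x^2$,
$$\|\hat A-A\|_\infty\le x\lambda\|a\|,\qquad \|c'-\bar c\|_\infty\le x\nu\lambda\|a\|.$$
By (C1), $\|\bar c\|_*\le(2h+4Kr)\|a\|$. The decompositions $\hat A_l=A_l+(\hat A_l-A_l)$ and $c'=\bar c+(c'-\bar c)$ therefore give
$$\omega_{k'}(\hat A_l)\le Cxr\lambda\|a\|,\qquad \omega_{k'}(c')\le Cx(h+r\nu)\lambda\|a\|.\tag{A.5}$$

Each of the $L+1$ medians uses blocks independent of its argument. By (4.1) and Hoeffding's inequality, its error exceeds $C_*\omega_{k'}$ with conditional probability at most $e^{-q/8}$. The union of these events has probability at most $(L+1)e^{-q/8}\le1/(50L)$. We exclude it.

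Since $\beta_0$ is feasible in Step 2, $\|\hat A^T\Delta\|_\infty\le2\|z-\hat A^T\beta_0\|_\infty$. Hence
$$Q=\|A^T\Delta\|_\infty\le2C_*\max_l\omega_{k'}(\hat A_l)+2r\|\hat A-A\|_\infty\le CC_*xr\lambda\|a\|.\tag{A.6}$$
The definition of $\kappa$ gives the identity
$$R=(c-Ha)^T\Delta+(\bar c-c')^T\Delta+\big(\Delta^TH_{\tilde\beta}a-a^TP\psi_{\tilde\beta}\big)+(z'-c'^T\beta_0).$$
Bound the first two terms by Hölder's inequality, the third by (C2) and (A.6), and the fourth by (A.5). This gives
$$|R|\le2r\|c-Ha\|_\infty+CC_*x\|a\|\{(r\nu+h)\lambda+h\sqrt{r\lambda}+\varepsilon\}.$$
The expression in braces is at most $\tau/\sqrt k$, because $k\le m$. ∎

*Proof of Proposition 4.2.* If $k<4q$ and $\tau\le1/2$, then $r\le k^{-1/2}$. For any decomposition of $c$,
$$|c^T(\hat\beta-\beta_0)|\le r\|c\|_\infty\le\|c_1\|_*/\sqrt k+r\|c_2\|_\infty.$$
So (4.1) holds at these levels.

Let $k\ge4q$ and assume (4.1) at level $k'$. Lemma 3.1 applies with $\eta=r^2$ if $32K\tau^2\le1$, and gives
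$$\mathbb E\big[\|a\|^2/k+r^2\|c-Ha\|_\infty^2\big]\le C\omega_k(c)^2.$$
The error of $T_k(c)$ is $R$ minus a centred average whose conditional variance is at most $K\|a\|^2/k$. Apply Markov's inequality, and Lemma A.2 with a large constant $x$. With probability at least $3/4$,
$$|T_k(c)-c^T\beta_0|\le(C_1+C_2C_*\tau)\,\omega_k(c),$$
where $C_1,C_2\ge1$ depend only on $K$. The induction closes with $C_*=2C_1$ and $\tau_0\le1/(2C_2)$. ∎

*Proof of Theorem 4.1.* The choice of tuning parameters gives
$$\tau\lesssim t^2\bar\gamma_n,\qquad r/\sqrt{\eta_0}\le t^{5/2}\bar\gamma_n,\qquad m\eta_0\gtrsim s^2/(t\bar\gamma_n)^2.$$
In particular, $\tau\to0$ and $s=o(\sqrt{m\eta_0})$. Since $\eta_0\nu^2q=1/t\to0$, Lemma 3.1 applies to the final stage:
$$\|a\|=O_P(1),\qquad \|e_j-Ha\|_\infty=O_P\big((m\eta_0)^{-1/2}\big),\qquad \|a\|_1=O_P(\sqrt{m\eta_0})=o_P(\sqrt n).$$
By Proposition 4.2, Lemma A.2 and $L\to\infty$,
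$$\sqrt nR=O_P\big(\sqrt t\,(r/\sqrt{\eta_0}+\tau)\big)=O_P(t^3\bar\gamma_n)=o_P(1).$$
Thus, with $\xi=a^T\psi_{\tilde\beta}$,
$$\hat b_j-\beta_j^0=-(\mathbb P'-P)\xi+o_P(n^{-1/2}).\tag{A.7}$$

(i) Condition on the observations used before $\mathbb P'$, and put $\sigma^2=P\xi^2$. We have
$$2K\|a\|\ge|e_j^THa|\ge1-o_P(1).$$
By (B2), $\sigma=(a^TVa)^{1/2}+o_P(1)$. So $\sigma=O_P(1)$, and $\sigma\ge c_0$ with probability tending to one. Also $|P\xi|\le4Kr\|a\|=o_P(1)$ by (B1), and
$$P|\xi|^3\le K\|a\|_1\|a\|^2=o_P(\sqrt n).$$
The Berry–Esseen theorem and $m/n\to0$ give $\sqrt n(\mathbb P'-P)\xi/\sigma\rightsquigarrow\mathcal N(0,1)$.

For independent centred variables, $\mathbb E|\sum\zeta_i|^{3/2}\le2\sum\mathbb E|\zeta_i|^{3/2}$ (von Bahr and Esseen, 1965). The conditional expectation of $|\hat\sigma_j^2-\sigma^2|^{3/2}$ is therefore at most $Cn^{-1/2}P|\xi|^3=o_P(1)$. This proves (i).

(ii) Put $u=a-\Theta_j$. Condition (B1) gives $\|\Theta_j\|\le K^2$, and
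$$\frac{\|u\|^2}{2K}\le u^THu=a^T(Ha-e_j)-\Theta_j^T(Ha-e_j)+u^T(\Sigma-H)\Theta_j.$$
By (3.1), (3.2) and (C1),
$$\mathbb E\|u\|^2\lesssim1/t+\|\Theta_j\|_1/\sqrt{m\eta_0}+h+r\to0.$$
Hence $P(\xi-\Theta_j^T\psi_{\beta_0})^2=o_P(1)$ by (B2). We may thus replace $\xi$ by $\Theta_j^T\psi_{\beta_0}$ in (A.7). We may then replace $\mathbb P'$ by $\mathbb P_n$, since $m/n\to0$. Also $\sigma^2=\Theta_j^TV\Theta_j+o_P(1)$. The lower bound on $V$ was used only to bound $\sigma$ from below, which gives the last assertion. ∎

*Proof of Theorem 4.3(i).* Let $d=\lceil s^{2/3}\rceil$ and $\mathcal E=\{0,\pm re_1,\dots,\pm re_p\}$. Let $\mathcal N$ list the $L=(2p+1)^d$ averages of $d$ elements of $\mathcal E$. Take $M_\beta=\dot\psi_{\hat\beta}$ for all $\beta$, and let $W(a)$ have the columns
$$(\dot\psi_{\hat\beta+v}-\dot\psi_{\hat\beta})a,\qquad v\in\mathcal N.$$
By (B1) and (B3), condition (C1) holds with $h=0$ and $\nu^2=K$. The first two bounds in (C2) hold as well.

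For $\|v\|_1\le r$, put $g(v)=a^TP\psi_{\hat\beta+v}-v^T\Sigma_{\hat\beta}a$. The columns of $A(a)$ are the gradients $\nabla g(v)$, $v\in\mathcal N$. By (B1), for points of this ball,
$$|g(v+y)-g(v)-y^T\nabla g(v)|\le\tfrac12K\|a\|\|y\|_1^2.\tag{A.8}$$
The left side of the last bound in (C2) is $|g(u)-g(u_0)|$, where $u=\beta-\hat\beta$ and $u_0=\beta_0-\hat\beta$.

Choose independent $\mathcal E$-valued vectors $\xi_1,\dots,\xi_d$ with mean $u$ and $\xi_1',\dots,\xi_d'$ with mean $u_0$. Consider the expectation of $g$ at the average of a list of $d$ vectors. Change the list one entry at a time, passing through
$$(u,\dots,u),\qquad(\xi_1,\dots,\xi_d),\qquad(\xi_1',\dots,\xi_d'),\qquad(u_0,\dots,u_0).$$
At each replacement, expand around $v$, the sum of the other $d-1$ entries divided by $d$. By (A.8), the second-order error is at most $K\|a\|r^2/d^2$.

In the first and third passages, the linear terms cancel because the means agree. In the second passage $v\in\mathcal N$, and the linear terms differ by $\mathbb E\nabla g(v)^T(u-u_0)/d$. This is at most $Q/d$ in absolute value. Summing over the $3d$ replacements,
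$$|g(u)-g(u_0)|\le Q+3K\|a\|r^2/d.$$
So (C2) holds with $\varepsilon=3Kr^2/d$. Since $q\asymp d\log p$, we obtain $\bar\gamma_n\lesssim t^4s^{4/3}\log p/\sqrt n$. Theorem 4.1 applies. ∎

*Proof of Theorem 4.3(ii).* Take $n$ large, and put
$$d=\lceil s^{2/3}\rceil,\qquad b=(n\log n)^{-1/2},\qquad r_0=sb,\qquad k_0=\lceil8/r_0\rceil,\qquad \ell=\lceil\log n\rceil.$$
Then $d\le s\le d^2$ and $2\le k_0\le n$.

*Step 1: a family of sets.* We claim that there are sets $F_1,\dots,F_{2^d}\subset\{2,\dots,p\}$, each of size $d^2$, such that
$$kd^2-\Big|\bigcup_{i\in I}F_i\Big|\le kd/8\qquad\text{whenever }|I|=k\le k_0.\tag{A.9}$$
Form $d^2$ disjoint groups of $N=\lfloor(p-1)/d^2\rfloor$ coordinates. Build each $F_i$ by picking one uniform element from each group, independently.

Reveal the $kd^2$ picks of $k$ given sets in turn. The left side of (A.9) counts the picks that repeat an earlier one, and each pick does so with conditional probability at most $k/N$. At least $l$ repeats therefore occur with probability at most $(k^2d^2/N)^l$. Now
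$$k_0^2d^2/N\lesssim s^{2/3}n\log n/p\to0.$$
Thus (A.9) fails for a given $I$ with probability at most $2^{-2kd}$. The union bound gives $\sum_{k\ge2}2^{kd}2^{-2kd}<1$, which proves the claim. In particular, $|F_i\cap F_{i'}|\le d$ for $i\ne i'$.

*Step 2: a smooth function.* Fix $C^2$ functions $\sigma$ and $\chi$ with bounded first and second derivatives. We require $\sigma(x)=x$ on $[-1,1]$ and $|\sigma(x)|\le\min(|x|,2)$ everywhere. We also require $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[3/4,\infty)$. Define
$$x_i(\beta)=\frac1d\sum_{l\in F_i}\sigma\Big(\frac{d\beta_l}{r_0}\Big),\qquad y_i=(2x_i-1)_+,\qquad \Psi=\sum_iy_i^\ell,\qquad g=\theta\,\chi(\Psi),$$
where $\theta=c_1r_0^2/(d\ell^2)$ and $c_1$ is a small absolute constant.

Let $\|\beta\|_1\le2$. The numbers $|\sigma(d\beta_l/r_0)|$ are at most $2$, and their sum is at most $2d/r_0$. If $k\le k_0$ of the $y_i$ are positive, then (A.9) gives
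$$kd/2<2d/r_0+2\cdot kd/8,$$
that is, $k<8/r_0$. So fewer than $k_0\le n$ of the $y_i$ are positive. Where $\Psi\le1$, Hölder's inequality gives
$$\sum_iy_i^{\ell-1}\le n^{1/\ell}\le e,\qquad \sum_iy_i^{\ell-2}\le e^2.$$

The gradient of $x_i$ has at most $d^2$ nonzero entries, each $O(1/r_0)$. Its Hessian is diagonal with entries $O(d/r_0^2)$. Hence, where $\Psi\le1$,
$$\|\nabla\Psi\|_\infty\lesssim\ell/r_0,\qquad \|\nabla\Psi\|_2\lesssim\ell d/r_0,\qquad \max_l\|\nabla\partial_l\Psi\|_2\lesssim\ell^2d/r_0^2.$$
Where $\Psi>1$, the function $g$ is locally constant. For small $c_1$, every column of $\nabla^2g$ thus has Euclidean norm at most one. Consequently
$$\|\nabla g(\beta)-\nabla g(\beta')\|_2\le\|\beta-\beta'\|_1\qquad\text{for }\|\beta\|_1,\|\beta'\|_1\le2.\tag{A.10}$$

*Step 3: the model.* Put $\psi_\beta(z)=\beta+g(\beta)e_1-z$, and let $Z\in\{-1,1\}^p$ have independent coordinates. Under $P_0$ its mean is zero, and $\beta_0=0$.

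For an $s$-subset $S$ of some $F_i$, let $P_S$ have mean $b1_S$. At $\beta_0=b1_S-\theta e_1$ we have $x_i=1$, so $g(\beta_0)=\theta$ and $P_S\psi_{\beta_0}=0$. The root is unique, because $g$ does not depend on $\beta_1$. Let $\mathcal Q_n$ consist of these laws.

Under each of them $\nabla g(\beta_0)=0$, so $\Sigma=I$. Also $\|\beta_0\|_1\le2r_0\to0$. Take $\dot\psi_\beta a=\Sigma_\beta a=a+a_1\nabla g(\beta)$. Then (A.10) gives (B1) and (B3). On $\mathcal U$, the entries of $\psi_\beta$ are bounded and $\|\psi_\beta-\psi_{\beta_0}\|_2\le2\|\beta-\beta_0\|_1$. Together with $(1-b^2)I\preceq V\preceq I$, this gives (B2).

*Step 4: the mixture.* Choose $i$ uniformly, and then $S\subset F_i$ uniformly. We have $\int dP_SdP_{S'}/dP_0=(1+b^2)^{|S\cap S'|}$. Put $z=e^{nb^2}-1$, which tends to zero. Expanding over subsets of $F_i\cap F_{i'}$ and using $s^2\le d^3$,
$$\mathbb E\big[(1+z)^{|S\cap S'|}\mid i,i'\big]\le(1+zs^2/d^4)^{|F_i\cap F_{i'}|}\le\exp(z|F_i\cap F_{i'}|/d).$$
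The expectation in Lemma A.1 is therefore at most $e^z+2^{-d}e^{zd}$, which tends to one. Since $\theta\asymp s^{4/3}/(n\log^3n)$, the result follows. ∎

### A.4 Proofs for Section 2 (High-dimensional generalized linear models)

*Proof of Theorem 2.1.* We verify the conditions of Theorem 4.1 with $K$ replaced by $3K$.

We have $\Sigma_\beta=\mathbb E[G'(X,X^T\beta)XX^T]$, and $|G'|\le K$ by (A2). Hence $\Sigma\preceq K\Gamma$ and $\|e_j\|_*^2\le K\Theta_{jj}\le K^2$. The rest of (B1) follows from (A1) and $|X^T(\beta-\beta')|\le\|\beta-\beta'\|_1$.

The first three bounds in (B2) follow from (A1), the conditional third moment and $|X^Ta|\le\|a\|_1$. For the last one, apply $\mathbb E\xi^2\le(\mathbb E|\xi|\,\mathbb E|\xi|^3)^{1/2}$ to $\xi=w(Y,u)-w(Y,u')$, conditionally on $X$.

Condition (C1) follows from (A2) and (A3). For (C2), note that $\|W(a)\|_\infty\le r|X^Ta|$. The Cauchy–Schwarz inequality gives $|A_l(a)^Tu|\le r\|a\|\|u\|$. With $\Delta=\beta-\beta_0$,
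$$Q_0:=\mathbb E|X^Ta|(X^T\Delta)^2=\Delta^TA(a)\Delta/r\le2Q.$$
Since $P\psi_{\beta_0}=0$,
$$a^TP\psi_\beta=\mathbb E\big[X^Ta\,\{G(X,X^T\beta)-G(X,X^T\beta_0)\}\big].$$
A Taylor expansion at $X^T\beta$ and (A3) give
$$|a^TP\psi_\beta-\Delta^TH_\beta a|\le\tfrac K2Q_0+h\,\mathbb E|X^Ta||X^T\Delta|\le KQ+h(2\|a\|Q)^{1/2}.$$
Thus (C2) holds with $\varepsilon=0$. Finally, $q\asymp\log p$ gives $\bar\gamma_n\asymp\gamma_n$. ∎

*Proof of Proposition 2.2.* Choose disjoint sets $J,S\subset\{2,\dots,p\}$ with $|S|=s$ and $|J|=d$, where $d$ is odd and $\sqrt s\le d\le\sqrt s+2$. Define a law $\mu$ on $\{-1,1\}^p$ as a mixture of two components.

- With probability $1-1/s$, the coordinates in $J\cup S$ are independent random signs.
- With probability $1/s$, those in $J$ all equal $-1$, and those in $S$ all equal one common random sign.

In both cases $X_1=\operatorname{sign}(T)$, where $T=d^{-1/2}\sum_{l\in J}X_l$. The remaining coordinates are independent random signs.

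Put $b=\lambda/8$, $\beta_0=b1_S$ and $U=X^T\beta_0$, so that $|U|\le sb\to0$. Let $X$ have law $C_0e^{-U}d\mu$, where the normalizing constant satisfies $C_0\to1$. Given $X$, let $Y$ be Poisson with mean $e^U$. Then $w(y,u)=e^u-y$ and $V=\Sigma=C_0\mathbb E_\mu XX^T$.

(i) The matrix $\mathbb E_\mu XX^T$ is block diagonal. Its block on $S$ is $(1-1/s)I+s^{-1}11^T$. Its block on $\{1\}\cup J$ leaves invariant the plane spanned by $e_1$ and $1_J/\sqrt d$. On that plane it is the Gram matrix of $(X_1,T)$, whose diagonal entries tend to $1$ and whose off-diagonal entry tends to $\sqrt{2/\pi}$. On the orthogonal complement of the plane within the block, it is $(1-1/s)I$.

The claims on eigenvalues and sparsity follow, and so do (A1)–(A3) with $D(y,u)=e^u$. Moreover, $X^T\Theta_1=\alpha_1X_1-\alpha_2T$, where $\alpha_1$ and $\alpha_2$ have positive limits. Its fourth moment is bounded, since $\mathbb E_\mu T^4\le3+d^2/s$.

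(ii) We have $P\psi_0=C_0\mathbb E_\mu[X(e^{-U}-1)]$. Since $\|\mathbb E_\mu XU\|_\infty\le2b$ and $\mathbb E_\mu U^2\le2sb^2=o(b)$, it follows that $\|P\psi_0\|_\infty\le3b$. For large $\lambda_0$, Bernstein's inequality gives $\|\mathbb P_n\psi_0\|_\infty<\lambda$ with probability tending to one. On this event $\hat\beta=0$, and the error bounds follow.

(iii) Under the first component of $\mu$, the variable $X^T\Theta_1$ is centred and independent of $U$. Only the second component contributes to $\Theta_1^TP\psi_0$:
$$\Theta_1^TP\psi_0=\frac{C_0}{s}(\alpha_2\sqrt d-\alpha_1)\{\cosh(sb)-1\}\asymp s^{5/4}b^2.$$
The vectors $P\psi_0$ and $\Theta P\psi_0$ are supported on $\{1\}\cup J\cup S$, so $\|\Theta P\psi_0\|_1\lesssim sb$. Hence
$$|(a-\Theta_1)^TP\psi_0|\le\|\Sigma a-e_1\|_\infty\|\Theta P\psi_0\|_1=o(s^{5/4}b^2).$$
Finally, $\hat\beta_1=\beta_1^0=0$ and $\Theta_1^T(\mathbb P_n-P)\psi_0=O_P(n^{-1/2})$. ∎

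*Proof of Theorem 2.3.* Write $\delta=\delta_n$ and $\Omega=\Omega(\delta)$. In both parts $\delta\to0$. Let $\chi(y)=\min\{1,(2-|y|)_+\}$.

A 1-Lipschitz function satisfies $\frac23\|g\|_\infty^3\le\|g\|_{L_2}^2$, and $\delta\chi/2$ is admissible in the definition of $\Omega$. Therefore
$$\delta\lesssim\Omega\lesssim\delta^{2/3}.\tag{A.11}$$
For an integrable Lipschitz function $f$, put $G_f(u)=\int\varphi(u-y)f(y)\,dy$. Then $G_f'(u)=\int f(u-v)\,d\varphi(v)$.

(i) A $K$-Lipschitz density is bounded by $\sqrt K$. So (A1) and (A2) hold on $\mathcal P_n$ with a larger constant.

Let $\mathcal G$ be the set of 1-Lipschitz functions in $L_2$. By scaling, $\int g\,d\varphi\le\Omega\max(1,\|g\|_{L_2}/\delta)$ on $\mathcal G$. Thus
$$\sup_{g\in\mathcal G}\ \min_{\|D_0\|_{L_2}\le\Omega/\delta}\Big(\int g\,d\varphi-\int gD_0\Big)\le\Omega.$$
Both sets are convex, and the ball is weakly compact. The expression is affine in each argument and weakly continuous in $D_0$. Under these conditions the minimax theorem (Fan, 1953) allows the supremum and the minimum to be exchanged. By symmetry of $\mathcal G$, there is a $D_0$ with
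$$\|D_0\|_{L_2}\le\Omega/\delta,\qquad \sup_{g\in\mathcal G}\Big|\int g\,d\varphi-\int gD_0\Big|\le\Omega.$$

Take $D(y,u)=D_0(u-y)$, and apply the last bound to $g(v)=f(u-v\mid x)/K$, where $f$ is the conditional density. This gives (A3) with $h=K\Omega$ and $\nu=1\vee K^{1/4}\Omega/\delta$. By (A.11), $\gamma_n\lesssim\sqrt n\,\delta\Omega\to0$. Lemma 2.4 and Theorem 2.1 complete the proof.

(ii) *Step 1: the laws.* Shift the standard normal density to a density $f_0$ with $G_{f_0}(0)=0$. Choose an admissible $g$ with $\int g\,d\varphi\ge\Omega/2$. For a small constant $\epsilon\in(0,1]$, put
$$f_1(y)=\epsilon\delta(1-|y-2|)_+,\qquad f_2(y)=\epsilon\chi(y)g(-y).$$
Implicit constants below do not depend on $\epsilon$. Both functions vanish outside $[-3,3]$ and tend to zero uniformly. They are $2\epsilon$-Lipschitz and have $L_2$-norm at most $\epsilon\delta$. Moreover,
$$|G_{f_1}(0)|\asymp\epsilon\delta,\qquad G_{f_2}'(0)\ge\epsilon\Omega/2.$$

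Under $P_0$, let $X$ be uniform on $\{-1,1\}^p$ and let $Y$ be independent of $X$ with density $f_0$. Then $\beta_0=0$. For $S\subset\{2,\dots,p\}$ of size $k=s-1$, put $U_S=k^{-1/2}\sum_{l\in S}X_l$ and
$$\frac{dP_S}{dP_0}=1+\operatorname{sign}(U_S)\,\frac{f_1(Y)+X_1f_2(Y)}{f_0(Y)},$$
with $\operatorname{sign}(0)=0$. This ratio has mean one and lies in $[1/2,3/2]$ for large $n$. Since $\mathbb E_0U_S^2=1$ and $\mathbb E_0U_S^4\le3$, we have $\mathbb E_0|U_S|\asymp1$.

*Step 2: the parameter.* Let $\mathcal R(\theta,\vartheta)$ be the $P_S$-risk of the predictor $\theta X_1+\vartheta U_S$. It is convex and does not depend on $S$. Its Hessian is uniformly Lipschitz and tends to $G'_{f_0}(0)I_2$ at the origin, where $G'_{f_0}(0)>0$. Also,
$$\nabla\mathcal R(0,0)=\big(0,\ G_{f_1}(0)\,\mathbb E_0|U_S|\big).$$
The minimizer $(\theta,\vartheta)$ therefore satisfies $|\theta|+|\vartheta|\asymp\epsilon\delta$. Next,
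$$\partial_1\mathcal R(0,\vartheta)=\mathbb E_0\big[\operatorname{sign}(U_S)G_{f_2}(\vartheta U_S)\big]=\vartheta\,G'_{f_2}(0)\,\mathbb E_0|U_S|+O(\epsilon\vartheta^2).$$
By (A.11), $|\vartheta|\lesssim\epsilon\Omega$, so the first term dominates for small $\epsilon$. Since $\partial_1\mathcal R(\theta,\vartheta)=0$ and the Hessian is bounded, we get $|\theta|\gtrsim\epsilon|\vartheta|\Omega$. Consequently
$$|\theta|\gtrsim\epsilon^2\delta\Omega.$$

The vector $\beta_0=\theta e_1+\vartheta k^{-1/2}1_S$ is $s$-sparse and solves $P_S\psi_{\beta_0}=0$. For the coordinates in $\{1\}\cup S$ this follows from $\nabla\mathcal R=0$ and symmetry in $S$. The other coordinates remain independent random signs under $P_S$.

*Step 3: membership in $\mathcal P_n$.* The bounds on the likelihood ratio give $I/2\preceq\Gamma\preceq3I/2$ and a uniformly Lipschitz conditional density. They also give $V\succeq c_0I$, because $\inf_u\int\varphi(u-y)^2f_0(y)\,dy>0$. For a Euclidean unit vector $v$,
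$$v^T\Sigma v\ge\tfrac12\mathbb E_0\big[G'_{f_0}(X^T\beta_0)(X^Tv)^2\big]\ge\tfrac12G'_{f_0}(0)-C\|\beta_0\|_2\ge c_0.$$
Thus $P_0$ and all $P_S$ belong to $\mathcal P_n$ for large $K$.

*Step 4: the mixture.* Let $J=|S\cap S'|$. The Fourier–Walsh coefficient of $\operatorname{sign}(U_S)$ at a subset of $S$ depends only on the size $i$ of that subset. Call it $\mu_i$, and note that $\mu_0=0$. By Parseval's identity,
$$\mathbb E_0[\operatorname{sign}(U_S)\operatorname{sign}(U_{S'})]=\sum_{i\ge1}\binom Ji\mu_i^2\le\frac Jk\sum_{i\ge1}\binom ki\mu_i^2\le\frac Jk.$$
It follows that
$$\int\frac{dP_S\,dP_{S'}}{dP_0}\le1+\frac Jk\int\frac{f_1^2+f_2^2}{f_0}\le1+C\epsilon^2\delta^2\frac Jk.$$
The $n$-th power is at most $z^J$, where $z=p^{2C\epsilon^2}$. For independent uniform $S$ and $S'$,
$$\mathbb Ez^J\le\{1+zk/(p-1)\}^k\le\exp\{zk^2/(p-1)\}.$$
This tends to one if $2C\epsilon^2\le\zeta$. Lemma A.1 completes the proof. ∎

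*Proof of Lemma 2.4.* Put $\lambda=t\sqrt{\log p/m}$ and $r_1=8Ks\lambda$. Then $r_1\le r$ for large $n$. Write $\rho_\beta=\rho(Y,X^T\beta)$ and
$$\mathcal Z=\sup_{\|u\|_1\le r_1}|(\mathbb P_m-P)(\rho_{\beta_0+u}-\rho_{\beta_0})|.$$
By convexity, $\rho(Y,\cdot)$ is Lipschitz within $1/K$ of $X^T\beta_0$ with constant $\Lambda=\max_\pm|w(Y,X^T\beta_0\pm1/K)|$, and $\mathbb E\Lambda^2\le C$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) bound $\mathbb E\mathcal Z$ by $4r_1$ times the expected sup-norm of a Rademacher average of $m$ copies of $\Lambda X$. By (A.2) with $q\asymp\log p$, this gives $\mathbb E\mathcal Z\le Cr_1\lambda/t$. Hence $\mathcal Z<\lambda r_1/2$ with probability tending to one.

For $\|u\|_1=r_1$ and large $n$, conditions (A1) and (A2) give
$$P(\rho_{\beta_0+u}-\rho_{\beta_0})\ge\tfrac12u^T\Sigma u-\tfrac K6r_1\|u\|^2\ge\tfrac14u^T\Sigma u\ge\frac{\|u\|_2^2}{4K}.$$
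Also $\|\beta_0+u\|_1-\|\beta_0\|_1\ge r_1-2\sqrt s\|u\|_2$. The penalized objective at $\beta_0+u$ therefore exceeds its value at $\beta_0$ by at least
$$\lambda r_1-4Ks\lambda^2-\mathcal Z=\lambda r_1/2-\mathcal Z>0.$$
By convexity, a minimizer exists and every minimizer lies within $\ell_1$-distance $r_1$ of $\beta_0$. ∎

### A.5 Proof for Section 5 (Examples)

Let $b=\delta^{2/3}$, with $\delta$ small. An admissible $g$ has $\|g\|_\infty\le2b$. Splitting the integral at $|u|=b$ gives
$$\Omega(\delta)\le4b^{1+\alpha}+\delta\Big(2\alpha^2\int_b^1u^{2\alpha-2}\,du\Big)^{1/2}.$$
This has the stated order in each of the three cases.

The matching lower bounds come from explicit choices of $g$. For $\alpha<1/2$, take $g(u)=(b-|u|)_+$. For $\alpha=1/2$, take
$$g(u)=\frac{c_0\,\delta}{\sqrt{\log(1/\delta)}}\,\big\{(|u|\vee b)^{-1/2}-1\big\}_+,$$
which is admissible for small $c_0$. For $\alpha>1/2$, use (A.11). The thresholds follow by solving $\sqrt n\,\delta_n\Omega(\delta_n)\asymp1$. ∎
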